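\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Hierarchical Coded Caching with Few Packets:\\ Optimal One-Shot Load Exponents under Uncoded Placement\\ on All Links at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the loads of a hierarchical caching system depend on the number $F$ of packets per file. We introduce a delivery structure in which mirror sites add up coded signals that they cannot decode. For every $\varepsilon>0$ we find $\delta>0$ such that the following holds for large $K$, $F\le K$ and $K\le N\le\exp(K^{\delta})$ files. One uncoded placement with memory ratio $K^{-\delta}$ serves every demand on every tree with at most $K$ users, and a link with $k$ users below it has load at most $K^{\varepsilon}\max\{1,\sqrt{k/F}\}$. Every link is thereby within a factor $O(K^{\varepsilon})$ of its own optimum under uncoded placement and one-shot delivery, as long as the memory ratio along each path is bounded away from one. The scheme comes from a theorem that compresses routings in arbitrary networks of bounded depth. For two-layer networks with fixed positive memory ratios of sum less than one, we determine the region of load exponents in this class of schemes. We also determine the region for mirror sites that only forward signals or decode packets, which includes all hierarchical placement delivery arrays. Such mirror sites can lose a polynomial factor.
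\end{abstract}

\begin{IEEEkeywords}
hierarchical coded caching, subpacketization, transmission load, one-shot delivery, network coding.
\end{IEEEkeywords}

\section{Introduction}
Coded caching uses contents stored in advance to make one transmission useful to many users. In the shared-link system of Maddah-Ali and Niesen \cite{MN}, a server holds $N$ files and each of $K$ users stores a fixed fraction of the library. The load of the MN scheme stays bounded as $K$ grows, and for $N\ge K$ it is optimal under uncoded placement \cite{WTP}. Its drawback is that the subpacketization $F$, the number of packets per file, is exponential in $K$.

Most schemes with smaller $F$ are described by placement delivery arrays (PDAs) \cite{YCTC}. Their delivery is \emph{one-shot}: a user obtains each missing packet from its cache and a single signal. Using the graphs of Alon, Moitra and Sudakov \cite{AMS}, the authors of \cite{STD} obtained load $K^{\varepsilon}$ with $F=K$. Serving the users in groups then gives a load of about $K/F$ for smaller $F$. Random placements with few packets, or with no file splitting, were analyzed in \cite{SJTLD,SLB}. The pointer jumping protocols of \cite{PRS,BS} can also be read as caching schemes with $F=1$, $N=K$ and load $O(K\log\log K/\log K)$.

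\subsection{Two-layer hierarchical network model}
In the network of \cite{KNMD}, the server broadcasts to $K_1$ mirror sites and each mirror site broadcasts to $K_2$ users, so that $K=K_1K_2$. The server has load $R_1$ and each mirror site has load at most $R_2$. The basic question is whether the two can be minimized together. This is not automatic, because a mirror site must build its signals out of its cache and the server's signals, which were designed for a much larger set of users.

For unlimited $F$ the answer is yes, up to a constant multiplicative and additive gap \cite{KNMD}. It suffices to combine two operations at the mirror sites: forwarding the relevant server signals, and decoding the requested packets before encoding them again. Improved schemes were given in \cite{ZWXWL,WWCY}, and coded placement was considered in \cite{PRR}.

Kong, Wu and Cheng \cite{KWC} asked how $R_1$ and $R_2$ trade off against $F$. They introduced the hierarchical placement delivery array (HPDA), built one from any two PDAs, and observed in their comparison that the scheme with the smallest $R_1$ has the largest $R_2$. Further HPDAs were obtained from $t$-designs in \cite{UR1,UR2}. These constructions give particular triples $(F,R_1,R_2)$. They leave open which pairs of loads are possible for a given $F$, and whether the known operations at the mirror sites remain sufficient when $F$ is small.

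\subsection{Contribution and paper organization}
We answer both questions up to factors $K^{o(1)}$, for uncoded placement, one-shot delivery, $F\le K$ and $K\le N\le \exp(K^{o(1)})$. The benchmark is a single-link counting bound: if the memory ratio along each path is bounded away from one, a link with $k$ users below it has load at least a constant times
\begin{equation}\label{eq-rho}
\rho(k)\triangleq\max\{1,\sqrt{k/F}\}.
\end{equation}
Our main subject is whether different links can meet this bound together.
\begin{itemize}
\item We show that routings in any network of bounded depth can be compressed on all links at once (Theorem \ref{th-route}). Suppose a link carries at most $w^2$ requests, with at most $w\le K^2$ for any one node or packet. Then $K^{\varepsilon}w$ XOR signals suffice on that link. The placement does not depend on the network or the routing.
\item We deduce that one placement attains load $K^{\varepsilon}\rho(k)$ on all links of all trees, of any depth and for all demands (Theorem \ref{th-tree}). If the tree is known in advance, the mirror sites need no memory. In two layers with $F\le K_2$, the loads are about $\sqrt{K/F}$ and $\sqrt{K_2/F}$, while an HPDA needs loads of order at least $K/F$ and $K_2/F$.
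\item We prove that the known operations are insufficient. If the mirror sites only forward or decode, then $R_1R_2=\Omega(K/F)$ unless one of the loads is close to $K_2$ or larger (Theorem \ref{th-forward}). For $F\le K_2$ this bound exceeds the product of our loads by a factor of about $\sqrt{K_1}$. Corollary \ref{co-region} gives the exact regions of exponents with and without the restriction.
\end{itemize}

The construction builds on several known ideas. Caching according to the distance between lattice points comes from \cite{AMS,STD}, and rests on Behrend's convexity argument \cite{Behrend}. Layered graphs whose paths are straight lines were used by Hesse \cite{Hesse}. Giving each item many locations and resolving conflicts by expansion goes back to shared-memory simulation \cite{UW}. The step specific to this paper is a rule for re-encoding that stays decodable along a route, even though the links of the route are compressed by very different amounts.

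Section \ref{sec-model} gives the model, and Section \ref{sec-RDS} introduces the delivery structure. The main results are stated and compared with earlier schemes in Section \ref{sec-main}. Sections \ref{sec-route} and \ref{sec-tree} contain the constructions, and Section \ref{sec-concl} concludes. The lower bounds and an expansion lemma are proved in the appendices.

\subsection{Notations}
We write $[a]=\{1,\ldots,a\}$ and $a^+=\max\{a,0\}$. The symbol $\oplus$ denotes bitwise XOR and $\|\cdot\|$ the Euclidean norm. A packet and its content are denoted by the same letter.

\section{Problem Definitions and Prior Works}\label{sec-model}
\subsection{Hierarchical Caching System}
A hierarchical caching system is a rooted tree. The root is the server, the leaves are the users, and the other nodes are mirror sites. Each non-leaf node $y$ has an error-free broadcast link to its children, and $K_y$ denotes the number of users below $y$. The server has $N$ files, where $N$ is at least the number of users. An $F$-division scheme has two phases.
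\begin{itemize}
\item \textbf{Placement phase:} Each file is split into $F$ packets of equal size. Let $\mathcal{P}$ be the set of all $NF$ packets. Each mirror site or user $x$ stores a subset $\Z_x\subseteq\mathcal{P}$, and its memory ratio is $|\Z_x|/(NF)$. Thus the placement is uncoded throughout this paper. Different files may be stored in different patterns.
\item \textbf{Delivery phase:} Each user requests a file, and the demand vector is known to all nodes. Each non-leaf node sends \emph{signals}, each of the size of one packet, computed from what it stores and receives. Every user must recover its file, whatever the contents of the library. The load $R_y$ is the largest number of signals sent by $y$ over all demand vectors, divided by $F$.
\end{itemize}
In the two-layer system, the memory ratios of the mirror sites and the users are at most $m_1=M_1/N$ and $m_2=M_2/N$. The load of the server is $R_1$, and $R_2$ is the largest load of a mirror site. We put $\tau=1-m_1-m_2$.

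\begin{definition}\label{def-oneshot}
For a user $x$ below $y$, let $\Z_{y,x}$ be the union of the caches on the path from $y$ to $x$, including $x$ and excluding $y$. A scheme is \emph{one-shot} if, for every demand vector and all such $y$ and $x$, each packet outside $\Z_{y,x}$ of the file requested by $x$ is a function of $\Z_{y,x}$ and one signal sent by $y$.
\end{definition}

\begin{definition}\label{def-forward}
A one-shot two-layer scheme is a \emph{forwarding scheme} if, for every demand vector, each packet that a user requests and does not store satisfies at least one of the following.
\begin{itemize}
\item[(a)] The user's mirror site can recover the packet.
\item[(b)] The user recovers the packet from its cache and a mirror signal that is a function of the mirror site's cache and one server signal.
\end{itemize}
\end{definition}
In both definitions the choice of signal depends on the demands and not on the contents of the files. The functions need not be linear.

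\subsection{Prior Works}
Scheme A of \cite{KNMD} uses operation (a). Scheme B of \cite{KNMD}, which follows the treatment of trees in \cite{MND}, uses operation (b). In a scheme realized by an HPDA \cite{KWC}, a mirror site sends either a server signal with some cached packets removed, or an XOR of cached packets. Hence every HPDA gives a forwarding scheme.

An HPDA also stores all files in the same pattern. This limits one signal to $F$ users, so that
\begin{equation}\label{eq-HPDA}
R_1\ge \tau K/F,\qquad R_2\ge(1-m_2)K_2/F .
\end{equation}
A proof of this elementary bound is included in Appendix \ref{app-lower}.

\section{Routed Delivery Structure}\label{sec-RDS}
It is convenient to work with networks more general than trees.

\subsection{Routings}
An \emph{$L$-layer network} is a set of links. Each link $\ell$ has one transmitter, a set of receivers, and a layer number $\lambda(\ell)\in[L]$. Fix a placement. A \emph{request} is a pair $r=(x,p)$ of a node and a packet $p\notin\Z_x$, and $x$ is its \emph{owner}.

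A \emph{route} for $r$ is a nonempty sequence of links with strictly increasing layer numbers. The transmitter of each link after the first must be a receiver of the preceding link, and $x$ must be a receiver of the last link. The first transmitter is called the \emph{source} of $r$. A \emph{routing} is a set of requests with one route for each. Let $\E_\ell$ be the set of requests whose routes contain $\ell$.

\begin{definition}
The \emph{width} $w(\ell)$ is the least integer $w\ge0$ such that $|\E_\ell|\le w^2$ and each node and each packet occurs in at most $w$ requests of $\E_\ell$.
\end{definition}
Without coding, a link of width $w$ may have to carry $w^2$ packets.

\subsection{Routed Delivery Structure}
Suppose that each set $\E_\ell$ is partitioned into parts, called \emph{bundles}. A \emph{chain} is a sequence
\[
(r_0,\ell_1,r_1,\ldots,\ell_k,r_k),\qquad k\ge1,
\]
with the following properties:
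\begin{itemize}
\item $r_{a-1}$ and $r_a$ lie in the same bundle of $\ell_a$, for $a\in[k]$;
\item $\ell_{a+1}$ immediately precedes $\ell_a$ on the route of $r_a$, for $1\le a<k$;
\item $\ell_k$ is the first link on the route of $r_k$.
\end{itemize}
So a chain walks upstream and may switch requests inside each bundle. It is \emph{constant} if $r_0=\cdots=r_k$. For each $r_0\in\E_{\ell_1}$, exactly one constant chain starts with $(r_0,\ell_1)$.

\begin{definition}\label{def-RDS}
The partitions form a \emph{routed delivery structure} (RDS) if, for every nonconstant chain, the owner of $r_0$ stores the packet of $r_k$.
\end{definition}
For a single link, this says that each owner in a bundle stores the packets of the other requests in the bundle, as in a PDA.

An RDS is used as follows. For each bundle $B$ of $\ell$, the transmitter of $\ell$ sends
\begin{equation}\label{eq-signal}
X_{\ell,B}=\bigoplus_{r\in B}I(r,\ell).
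\end{equation}
Here $I(r,\ell)$ is the packet of $r$ if $\ell$ is the first link of its route. Otherwise it is the signal of the bundle containing $r$ on the preceding link.

\begin{example}
Let $K_1=6$, $K_2=2$, $N=12$, $F=1$ and $M_1=0$. Index the mirror sites by the pairs $\{a,b\}\subset[4]$, and the users and files by ordered pairs. Users $(a,b)$ and $(b,a)$ are attached to mirror site $\{a,b\}$. User $(a,b)$ stores the five files other than $W_{ab}$ whose first index is $a$ or $b$. Consider the one demand vector in which user $(a,b)$ requests $W_{ab}$.

The server sends the four signals $X_a=\bigoplus_{b\ne a}W_{ab}$, and mirror site $\{a,b\}$ sends the single signal $X_a\oplus X_b$. Both of its users decode, although the mirror site can decode no file. If instead each mirror site had to repeat a single server signal, six server signals would be needed. Indeed, user $(a,b)$ does not store both $W_{cd}$ and $W_{dc}$ when $\{c,d\}\neq\{a,b\}$, so one signal cannot serve all users of two mirror sites.
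\end{example}

\begin{theorem}\label{th-RDS}
Given an RDS in which the source of each request knows its packet, the transmitters can compute the signals \eqref{eq-signal} with no further side information. For every request $(x,p)$ and every link on its route, $p$ is the XOR of one signal of that link and some packets of $\Z_x$.
\end{theorem}
\begin{proof}
The signals are computed in order of layer number. By induction on $\lambda(\ell_1)$, expanding \eqref{eq-signal} shows that the signal of the bundle containing $r_0$ on $\ell_1$ is the XOR of the packets of $r_k$, taken over all chains starting with $(r_0,\ell_1)$. The constant chain contributes the packet of $r_0$. Every other term is stored by the owner of $r_0$.
\end{proof}

\section{Main Results}\label{sec-main}
We first state the two achievability results, then the lower bounds, and finally the resulting regions for two layers.

\begin{theorem}\label{th-route}
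For every $\varepsilon\in(0,1)$ and every positive integer $L$ there is $\delta>0$ such that the following holds for all sufficiently large $K$. Let $\mathcal{V}$ be a set of at most $\exp(K^\delta)$ nodes, and let $K\le|\mathcal{P}|\le\exp(K^\delta)$. There is an uncoded placement with memory ratio at most $K^{-\delta}$ such that every routing with widths at most $K^2$, in every $L$-layer network on $\mathcal{V}$, has an RDS with at most
\[
K^{\varepsilon}\,w(\ell)
\]
bundles on each link $\ell$.
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec-route}.
\end{proof}

Routes in Theorem \ref{th-route} may start at different sources, merge and separate. On trees we can remove both the bound on the depth and the dependence on repeated demands.

\begin{theorem}\label{th-tree}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all sufficiently large $K$, all $F\le K$ and all $K\le N\le\exp(K^\delta)$. Any set of at most $\exp(K^\delta)$ cache nodes has an uncoded placement with memory ratio at most $K^{-\delta}$ such that every tree formed from a server and some of these nodes, with at most $K$ users, has a one-shot XOR delivery with
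\begin{equation}\label{eq-tree}
R_y\le K^{\varepsilon}\rho(K_y)\qquad\text{for every non-leaf node } y.
\end{equation}
The caches of the mirror sites are not used when the demands are distinct. If the tree is known during placement, then \eqref{eq-tree} is achievable for all demands by a one-shot scheme with no memory at the mirror sites and memory ratio at most $K^{-\delta}$ at the users.
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec-tree}.
\end{proof}

\begin{theorem}\label{th-link}
Consider a one-shot scheme with uncoded placement on any tree. If $m<1$ and $|\Z_{y,x}|\le mNF$ for all users $x$ below $y$, then
\[
R_y\ge(1-m)\max\Big\{1,\tfrac15\sqrt{K_y/F}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{th-forward}
Consider a two-layer forwarding scheme with uncoded placement and $\tau>0$. If $R_1\le\tau K_2/4$ and $R_2\log_2K_1\le\tau K_2/4$, then
\[
R_1R_2\ge\frac{\tau^2}{500}\cdot\frac{K_1K_2}{F}.
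\]
\end{theorem}
\begin{proof}[Proof of Theorems \ref{th-link} and \ref{th-forward}]
See Appendix \ref{app-lower}.
\end{proof}

Now consider a sequence of two-layer systems with $K=K_1K_2\to\infty$ and
\begin{equation}\label{eq-scaling}
K_2=K^{\kappa+o(1)},\qquad F=K^{f+o(1)}\le K,\qquad K\le N\le\exp(K^{o(1)}),
\end{equation}
where $\kappa,f\in[0,1]$. An exponent pair $(\sigma_1,\sigma_2)$ is \emph{achievable} by a class of schemes if the class contains schemes with $R_1\le K^{\sigma_1+o(1)}$ and $R_2\le K^{\sigma_2+o(1)}$.

\begin{corollary}\label{co-region}
Assume \eqref{eq-scaling} and uncoded placement, with fixed $m_1,m_2>0$ and $m_1+m_2<1$.
\begin{enumerate}
\item The pair $(\sigma_1,\sigma_2)$ is achievable by one-shot schemes if and only if
\begin{equation}\label{eq-rect}
\sigma_1\ge\frac{1-f}{2},\qquad \sigma_2\ge\frac{(\kappa-f)^+}{2}.
\end{equation}
This also holds for $m_1=0$.
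\item It is achievable by forwarding schemes if and only if \eqref{eq-rect} holds and
\begin{equation}\label{eq-cut}
\sigma_1+\sigma_2\ge1-f\qquad\text{or}\qquad\max\{\sigma_1,\sigma_2\}\ge\kappa .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For each fixed $\varepsilon$, Theorems \ref{th-route} and \ref{th-tree} apply to all large $K$ in the sequence. We may therefore let $\varepsilon$ tend to zero slowly. The first part follows from Theorems \ref{th-tree} and \ref{th-link}. If $\max\{\sigma_1,\sigma_2\}<\kappa$, the hypotheses of Theorem \ref{th-forward} hold for large $K$, so \eqref{eq-cut} is necessary. It remains to give forwarding schemes when \eqref{eq-rect} and \eqref{eq-cut} hold.

Suppose $\sigma_1+\sigma_2\ge1-f$. Divide the mirror sites into $\lceil K_1/g\rceil$ groups of size at most $g$. For each group, apply Theorem \ref{th-tree} to the tree in which the users of that group are attached directly to the server. Each mirror site repeats the signals of its group. Then
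\[
R_2\le K^{o(1)}\rho(gK_2),\qquad R_1\le\lceil K_1/g\rceil K^{o(1)}\rho(gK_2).
\]
If $\sigma_2\ge(1-f)/2$, take $g=K_1$. Otherwise $0\le 2\sigma_2+f-\kappa\le1-\kappa$, and we take $g\in[K_1]$ with $g=K^{2\sigma_2+f-\kappa+o(1)}$. This achieves $(1-f-\sigma_2,\sigma_2)$.

Suppose $\sigma_2\ge\kappa$. Take $g=K_1$, and let each mirror site repeat only the signals that its users need. There are at most $K_2F$ of them.

Suppose $\sigma_1\ge\kappa$. Let each mirror site request the packets of its users' files that it does not store, and put $w=\lceil\max\{K_2F,\sqrt{KF}\}\rceil\le K^2$. The server sends uncoded the packets requested by more than $w$ mirror sites, of which there are at most $w$. The other requests have width at most $w$ on the server's link. Theorems \ref{th-RDS} and \ref{th-route} give $R_1\le K^{o(1)}\max\{K_2,\sqrt{K/F}\}$. Each mirror site now knows the files of its users and acts as their server in Theorem \ref{th-tree}, whose signals involve only requested packets. This gives $R_2\le K^{o(1)}\rho(K_2)$.
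\end{proof}

\begin{remark}
The region \eqref{eq-rect} has a single corner, so one-shot schemes have no tension between the two exponents. Forwarding schemes miss this corner exactly when $f<1$ and $(1-f)/2<\kappa<1$. In this range, a one-shot scheme that is optimal in both exponents must let its mirror sites combine server signals to deliver packets that they cannot decode. Table \ref{tab} gives an example.
\end{remark}

\begin{table}[ht]
\centering
\caption{Loads up to factors $K^{o(1)}$ for $K_1=K^{1/3}$, $K_2=K^{2/3}$ and $F=K^{o(1)}$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Scheme & $R_1$ & $R_2$\\
\midrule
Any HPDA (lower bound \eqref{eq-HPDA}) & $K$ & $K^{2/3}$\\
Best forwarding scheme with optimal $\sigma_1$ & $K^{1/2}$ & $K^{1/2}$\\
Best forwarding scheme with optimal $\sigma_2$ & $K^{2/3}$ & $K^{1/3}$\\
Theorem \ref{th-tree} & $K^{1/2}$ & $K^{1/3}$\\
\bottomrule
\end{tabular}
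\end{table}

\section{Proof of Theorem \ref{th-route}}\label{sec-route}
We first illustrate the geometry for two layers and then give the general construction.

\subsection{Example of the Construction}
Give each node a lattice point $u$ and each packet a lattice point $v$. A request is then a segment from $v$ to $u$, with direction $z=u-v$. In high dimension almost all such segments have nearly the same length. A node stores the packets for which the length is unusual.

For $L=2$, bundle the requests on a first-layer link by the point $v+z/3$, and on a second-layer link by the point $v+2z/3$. A chain through both layers follows one third of each of three segments, so
\[
u(r_0)-v(r_2)=\tfrac13\big(z(r_0)+z(r_1)+z(r_2)\big).
\]
If the directions differ substantially, their average is unusually short. The owner of $r_0$ then stores the packet of $r_2$, as required.

With $Q$ possible points there are $Q^2$ segments but only about $Q$ bundles. A link of width $w$ should therefore use $Q\approx w$, and this value differs from link to link. For this reason a label will be a list of points, and each link will read only as long a prefix of the list as it needs.

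\subsection{General Proof of Theorem \ref{th-route}}
Put $\gamma=\varepsilon/6$ and $A=9(L+1)^2$. Fix an integer $q\ge6$ with $Aq\le(q/3)^{1+\gamma}$, and set
\[
h=\lceil3/\gamma\rceil,\qquad \delta=\frac{\gamma}{2q^4\ln q},\qquad \eta=\frac1{4L},\qquad c=4^{-4L}.
\]
These numbers, and all implied constants in this section, depend only on $\varepsilon$ and $L$. Let $n$ be the least multiple of $q$ with $Q\triangleq(q/3)^n\ge K^\gamma$. Let $D$ be the least multiple of $4L$ with $D\ge2K^\delta$. Then
\begin{equation}\label{eq-par}
Q=O(K^\gamma),\qquad D=O(K^\delta),\qquad n\ge\frac{\gamma\ln K}{\ln q}.
\end{equation}

\textbf{Step 1. Construction of the placement.}
Let $\Omega\subset[q]^n$ consist of all concatenations of $n/q$ permutations of $[q]$. We have $|\Omega|=(q!)^{n/q}\ge(q/\ee)^n\ge Q$. For all $x\in\mathcal{V}$, $p\in\mathcal{P}$, $i,j\in[D]$ and $t\in[h]$, choose
\[
u_{i,t}(x)\in\Omega,\qquad v_{j,t}(p)\in[q]^n
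\]
uniformly and independently. Let $\mu=n(q^2-1)/6$. Node $x$ stores packet $p$ if and only if
\begin{equation}\label{eq-cache}
\Big|\,\|u_{i,t}(x)-v_{j,t}(p)\|^2-\mu\,\Big|>n\qquad\text{for some } i,j,t.
\end{equation}

Fix $u\in\Omega$ and let $v$ be uniform on $[q]^n$. Then $\|u-v\|^2$ is a sum of $n$ independent terms in $[0,q^2]$. Its mean is $\mu$, because every symbol occurs $n/q$ times in $u$. By Hoeffding's inequality and \eqref{eq-par}, it differs from $\mu$ by more than $n$ with probability at most $2\exp(-2n/q^4)\le2K^{-4\delta}$.

Given the labels of $x$, the packets are thus stored independently, each with probability at most $2D^2hK^{-4\delta}$. This is at most $K^{-\delta}/2$ for large $K$. The Chernoff bound and $|\mathcal{P}|\ge K$ give
\[
\Pr\big[|\Z_x|>K^{-\delta}|\mathcal{P}|\big]\le\exp(-K^{1-\delta}/6).
\]
Since $|\mathcal{V}|\le\exp(K^\delta)$ and $\delta<1/2$, all memory constraints hold with probability $1-o(1)$.

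\textbf{Step 2. Choice of a seed for each request.}
We call a pair $(i,j)\in[D]^2$ a \emph{seed}. For $s\in[h]$, the \emph{$s$-prefix} of a request $(x,p)$ under this seed is
\[
\big(u_{i,t}(x),\,v_{j,t}(p)\big)_{t\in[s]}.
\]
The following lemma is proved in Appendix \ref{app-seed}.

\begin{lemma}\label{le-seed}
With probability $1-o(1)$ the labels have the following property. Let $s\in[h]$, and let $w$ be a positive integer with $2w\le cQ^s$. Let $\E\subseteq\mathcal{V}\times\mathcal{P}$ have at most $w^2$ elements, with each node and each packet occurring at most $w$ times. Then there are sets $G(r)\subseteq[D]^2$, $r\in\E$, of size at least $(1-3\eta)D^2$, such that distinct $r,r'\in\E$ have distinct $s$-prefixes under every seed in $G(r)\cap G(r')$.
\end{lemma}

Fix labels that satisfy the memory constraints and Lemma \ref{le-seed}. This fixes the placement. Now take any network and routing as in the theorem, and discard the unused links. For each link $\ell$, let $s(\ell)$ be the least integer $s$ with $cQ^s\ge2w(\ell)$. Since $w(\ell)\le K^2$ and $Q^h\ge K^3$, we have $s(\ell)\in[h]$ for large $K$.

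Apply Lemma \ref{le-seed} to each $\E_\ell$, with $s=s(\ell)$ and $w=w(\ell)$. A route has at most $L$ links, and together they exclude at most $3L\eta D^2<D^2$ seeds for its request. So we can assign to each request one seed that is allowed on all links of its route. This has the following consequence.
\begin{itemize}
\item[(S)] Two requests of $\E_\ell$ with the same assigned seed and the same $s(\ell)$-prefix under that seed are equal.
\end{itemize}
For $r=(x,p)$ with assigned seed $(i,j)$, write $u_t(r)=u_{i,t}(x)$, $v_t(r)=v_{j,t}(p)$ and $z_t(r)=u_t(r)-v_t(r)$. Since $p\notin\Z_x$, rule \eqref{eq-cache} gives
\begin{equation}\label{eq-len}
\|z_t(r)\|^2\le\mu+n\qquad\text{for all } t\in[h].
\end{equation}

\textbf{Step 3. Construction of the bundles.}
The number of $z\in\mathbb{Z}^n$ with $\|z\|^2\le2n(L+1)^2$ is at most
\[
\ee^n\Big(\sum_{a\in\mathbb{Z}}\ee^{-a^2/(2(L+1)^2)}\Big)^n\le\ee^n\big(1+\sqrt{2\pi}(L+1)\big)^n\le\big(9(L+1)\big)^n.
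\]
Greedy coloring therefore gives a coloring $\chi$ of $\{-q,\ldots,q\}^n$ with at most $(9(L+1))^n$ colors such that
\begin{equation}\label{eq-color}
z\ne z',\ \ \chi(z)=\chi(z')\quad\Longrightarrow\quad\|z-z'\|^2>2n(L+1)^2.
\end{equation}
For $0\le\lambda\le L+1$ define
\[
\pi_{\lambda,t}(r)=(L+1)v_t(r)+\lambda z_t(r)=\lambda u_t(r)+(L+1-\lambda)v_t(r).
\]
Put two requests $r,r'\in\E_\ell$ in the same bundle if and only if they have the same seed and
\begin{equation}\label{eq-key}
\pi_{\lambda(\ell),t}(r)=\pi_{\lambda(\ell),t}(r'),\qquad\chi(z_t(r))=\chi(z_t(r'))
\end{equation}
for all $t\in[s(\ell)]$.

\subsubsection{Parameter computations}
The point $\pi_{\lambda,t}(r)$ lies in $[(L+1)q]^n$. For each $t$, the point and the color together take at most $(Aq)^n\le Q^{1+\gamma}$ values. The minimality of $s(\ell)$ gives $Q^{s(\ell)}<2Qw(\ell)/c$. Using \eqref{eq-par}, $w(\ell)\le K^2$ and $2\delta\le\gamma$, the number of bundles on $\ell$ is at most
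\[
D^2\big(2Qw(\ell)/c\big)^{1+\gamma}=O\big(K^{2\delta}K^{2\gamma}K^{2\gamma}\big)\,w(\ell)=O(K^{5\gamma})\,w(\ell).
\]
This is at most $K^\varepsilon w(\ell)$ for large $K$.

\subsubsection{Verification of the RDS property}
Let $(r_0,\ell_1,r_1,\ldots,\ell_k,r_k)$ be a chain in which the owner of $r_0$ does not store the packet of $r_k$. We must show that the chain is constant. All its requests have the same seed, so \eqref{eq-cache} gives
\begin{equation}\label{eq-long}
\|u_t(r_0)-v_t(r_k)\|^2\ge\mu-n\qquad\text{for all }t\in[h].
\end{equation}
Put $\lambda_a=\lambda(\ell_a)$ for $a\in[k]$, and put $\lambda_0=L+1$ and $\lambda_{k+1}=0$. These integers are strictly decreasing. Hence the weights
\[
\theta_a=\frac{\lambda_a-\lambda_{a+1}}{L+1},\qquad 0\le a\le k,
\]
are at least $1/(L+1)$ and sum to one.

We prove by induction on $t\in[h]$ that the pair $(u_t(r_a),v_t(r_a))$ does not depend on $a$. Assume this for all indices smaller than $t$. We first claim that
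\begin{equation}\label{eq-meet}
\pi_{\lambda_a,t}(r_{a-1})=\pi_{\lambda_a,t}(r_a),\qquad\chi(z_t(r_{a-1}))=\chi(z_t(r_a))\qquad\text{for all }a\in[k].
\end{equation}
If $s(\ell_a)\ge t$, this is \eqref{eq-key}. If $s(\ell_a)<t$, then $r_{a-1}$ and $r_a$ have the same $s(\ell_a)$-prefix by the induction hypothesis. They are equal by (S), so \eqref{eq-meet} holds in this case too.

Write $z_a=z_t(r_a)$. By \eqref{eq-meet} the following sum telescopes:
\[
u_t(r_0)-v_t(r_k)=\frac1{L+1}\sum_{a=0}^k\big(\pi_{\lambda_a,t}(r_a)-\pi_{\lambda_{a+1},t}(r_a)\big)=\sum_{a=0}^k\theta_az_a.
\]
Suppose $z_{a-1}\ne z_a$ for some $a$. These two vectors have the same color, so \eqref{eq-len} and \eqref{eq-color} give
\[
\Big\|\sum_a\theta_az_a\Big\|^2=\sum_a\theta_a\|z_a\|^2-\sum_{a<b}\theta_a\theta_b\|z_a-z_b\|^2<(\mu+n)-2n.
\]
This contradicts \eqref{eq-long}. Thus all $z_a$ are equal. The first equality in \eqref{eq-meet} now shows that all $v_t(r_a)$ are equal, and hence so are all $u_t(r_a)$. This completes the induction.

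All requests of the chain therefore have the same $h$-prefix. By (S), $r_{a-1}=r_a$ for every $a$. The chain is constant, and Theorem \ref{th-route} is proved.

\section{Proof of Theorem \ref{th-tree}}\label{sec-tree}
We let only a bounded number of nodes on each path re-encode, and we send frequently requested packets uncoded. Put $L=\lfloor3/\varepsilon\rfloor+1$. Let $\delta_0$ be given by Theorem \ref{th-route} for $\varepsilon/3$ and $L$, and put $\delta=\delta_0/2$. For large $K$, both $NF$ and the number of nodes including the server are at most $\exp(K^{\delta_0})$. Use the placement of Theorem \ref{th-route}, and fix a tree and a demand vector.

\textbf{Step 1. Construction of an $L$-layer network.}
For a non-leaf node $y$ let
\[
w_y=\lceil F\rho(K_y)\rceil\in[K],\qquad \nu(y)=\Big\lfloor\frac{3\ln w_y}{\varepsilon\ln K}\Big\rfloor\in\{0,\ldots,L-1\}.
\]
Neither quantity increases as we move down the tree. Call $y$ \emph{active} if it is the server, or if $\nu(y)$ is smaller than the value at its parent. An inactive mirror site simply repeats everything it receives.

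For a node $x$ other than the server, let $x^\uparrow$ be its nearest active proper ancestor. Then $x$ receives everything sent by $x^\uparrow$. Give each active node $y$ a link with layer number $L-\nu(y)$ and receivers $\{x:x^\uparrow=y\}$. The layer numbers strictly increase along each path.

\textbf{Step 2. Construction of the routing.}
Each user $x$ passes to $x^\uparrow$ the requests $(x,p)$ for the packets $p\notin\Z_x$ of its file. Process the active nodes from the bottom up. Call a packet \emph{popular at $y$} if it occurs in more than $w_y$ of the requests passed to $y$. Let $\E_y$ consist of the requests passed to $y$ whose packets are not popular at $y$. If $y$ is a mirror site, it passes to $y^\uparrow$ the set $\E_y$, together with one new request $(y,p)$ for each popular packet $p\notin\Z_y$.

A mirror site passes up no more requests than it receives. So at most $K_yF\le w_y^2$ requests are passed to $y$, and at most $w_y$ packets are popular at $y$.

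The route of a request $r$ consists of the links of the nodes $y$ with $r\in\E_y$, from top to bottom. These nodes are consecutive active ancestors of the owner, ending with the nearest one. Requests that lie in no $\E_y$ are left out of the routing.

In $\E_y$, each packet occurs at most $w_y$ times. A user owns at most $F\le w_y$ requests, and a mirror site $x$ below $y$ owns at most $w_x\le w_y$. Hence the link of $y$ has width at most $w_y$. Theorem \ref{th-route} gives an RDS with at most $K^{\varepsilon/3}w_y$ bundles on this link.

\textbf{Step 3. Delivery.}
Each active node sends its signals \eqref{eq-signal}, and it also sends its popular packets uncoded.

\subsubsection{Parameter computations}
An active node $y$ sends at most $2K^{\varepsilon/3}w_y$ signals. An inactive node $y$ has $\nu(y)=\nu(y^\uparrow)$, so $w_{y^\uparrow}<K^{\varepsilon/3}w_y$. Since $w_y\le2F\rho(K_y)$, in both cases
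\[
R_y\le4K^{2\varepsilon/3}\rho(K_y)\le K^\varepsilon\rho(K_y)
\]
for large $K$.

\subsubsection{Verification of the delivery}
We check from the top down that each active node can form its transmissions. The server knows all packets. Let $y$ be an active mirror site. Each request of $\E_y$ either lies in $\E_{y^\uparrow}$, in which case $y$ receives the signal of its bundle, or has a packet that is popular at $y^\uparrow$. In the latter case $y$ is its source and receives the packet uncoded. So $y$ can compute \eqref{eq-signal}. A packet $p$ that is popular at $y$ is either stored by $y$, or received uncoded, or recovered by Theorem \ref{th-RDS} through the request $(y,p)\in\E_{y^\uparrow}$.

Next let $x$ be a user below an active node $y$, and let $p\notin\Z_{y,x}$ be a packet of its file. Following Step 2 upward from $x$, we find a request $(x',p)$ passed to $y$, where $x'$ is either $x$ or an active mirror site between $y$ and $x$. Either $y$ sends $p$ uncoded, or Theorem \ref{th-RDS} recovers $p$ from one signal of $y$ and $\Z_{x'}\subseteq\Z_{y,x}$. For inactive $y$ the same argument applies to the repeated signals of $y^\uparrow$, since all active nodes strictly between $y^\uparrow$ and $x$ lie below $y$. The scheme is therefore one-shot. Taking $y$ to be the parent of $x$ shows that every user recovers its file.

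If the demands are distinct, no packet is popular anywhere, and the caches of the mirror sites are not used.

Finally, suppose that the tree is known during placement. Let each user also store the caches of its at most $L-1$ active mirror ancestors, and remove all caches from the mirror sites. The memory ratio of a user is at most $LK^{-\delta_0}\le K^{-\delta}$. Whenever a mirror site would have read a packet from its cache, it uses zero instead. All operations are XORs. So each signal of a node $y$ changes by a known XOR of packets from the former caches of the active mirror sites at or above $y$. Every user below $y$ stores these packets and can undo the change. The modified scheme is thus correct and one-shot, with the same loads. This proves Theorem \ref{th-tree}.

\section{Conclusion}\label{sec-concl}
For uncoded placement, one-shot delivery and libraries of subexponential size as in \eqref{eq-scaling}, we determined how the load exponents of a hierarchical caching system depend on the subpacketization. All links can meet their separate lower bounds together, up to factors $K^{o(1)}$. In a range of two-layer systems this requires mirror sites that combine signals they cannot decode, an operation that HPDAs do not provide.

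The results are asymptotic. The placement is obtained by a random choice, and the proof needs very large $K$. The lower bounds do not cover coded placement or joint decoding of several signals, and we have not determined the exact optimal $R_1$ for unlimited $F$, which was also asked in \cite{KWC}. Finding good routed delivery structures of moderate size is a natural next problem.

\appendices
\section{Lower Bounds}\label{app-lower}
We average over demand vectors as in \cite{WTP}, and bound the number of users that one signal can serve. Bounds of the latter kind were used for random placements in \cite{SJTLD}. Here the placement is arbitrary and only the demands are random.

Fix a non-leaf node $y$, and write $k=K_y$ and $\mathcal{S}_x=\Z_{y,x}$ for the users $x$ below it. Choose the demand vector uniformly among those with distinct entries. A \emph{missing pair} is a pair $(x,p)$ in which $x$ is a user below $y$ and $p\notin\mathcal{S}_x$ is a packet of its file. Let $T$ be the number of missing pairs. If $|\mathcal{S}_x|\le mNF$ for all $x$, then
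\begin{equation}\label{eq-T}
\mathbb{E}[T]\ge(1-m)kF.
\end{equation}

A signal $X$ of $y$ \emph{serves} a missing pair $(x,p)$ if $p$ is a function of $X$ and $\mathcal{S}_x$. A set $C$ of users is a \emph{clique} if the file of each $x\in C$ has a packet that lies outside $\mathcal{S}_x$ and inside $\mathcal{S}_{x'}$ for all other $x'\in C$. Subsets of cliques are cliques.

\begin{lemma}\label{le-clique}
A signal serves at most one missing pair of each user, and the users that it serves form a clique. A fixed set of $g$ users is a clique with probability at most $(\ee F/g)^g$.
\end{lemma}
\begin{proof}
Suppose $X$ serves $(x,p)$, and fix the contents of $\mathcal{S}_x$. The decoder maps the possible values of $X$ onto all values of $p$. A signal and a packet have the same size, so this map is a bijection. Hence $X$, as a function of the library, depends on $p$ and on no other packet outside $\mathcal{S}_x$. If $X$ also serves $(x',p')$, then $X$ depends on $p'$, so $p'=p$ or $p'\in\mathcal{S}_x$. For $x'=x$ this forces $p'=p$. For $x'\neq x$ the demands are distinct, so $p'\in\mathcal{S}_x$. This proves the first statement.

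Fix a set $C$ of $g$ users. For $x\in C$, let $a_x$ count the packets of the library that lie outside $\mathcal{S}_x$ and inside $\mathcal{S}_{x'}$ for all other $x'\in C$. No packet is counted twice, so $\sum_xa_x\le NF$. At most $\prod_xa_x\le(NF/g)^g$ assignments of files to $C$ make it a clique. Each has probability at most $1/(N(N-1)\cdots(N-g+1))\le(N!)^{-g/N}\le(\ee/N)^g$.
\end{proof}

\subsection{Proof of Theorem \ref{th-link} and of \eqref{eq-HPDA}}
Let $\omega$ be the size of the largest clique. In a one-shot scheme every missing pair is served, so Lemma \ref{le-clique} gives $T\le R_yF\omega$. It also gives
\[
\Pr[\omega\ge g]\le\binom kg\Big(\frac{\ee F}g\Big)^g\le\Big(\frac{\ee^2kF}{g^2}\Big)^g\le2^{-g}\qquad\text{for }g\ge4\sqrt{kF}.
\]
Thus $\mathbb{E}[\omega]\le4\sqrt{kF}+1\le5\sqrt{kF}$. Also $\omega\le k$. By \eqref{eq-T},
\[
R_y\ge\frac{(1-m)k}{\min\{k,5\sqrt{kF}\}},
\]
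which is Theorem \ref{th-link}.

If all files are stored in the same pattern, the packets that witness a clique have distinct positions within their files. Then $\omega\le F$, and so $R_y\ge(1-m)k/F$. Applying this to the two layers gives \eqref{eq-HPDA}.

\subsection{Proof of Theorem \ref{th-forward}}
Take $y$ to be the server, so that $\mathbb{E}[T]\ge\tau KF$. Put
\[
b=\Big\lceil\frac{\tau K_2}{4R_2}\Big\rceil .
\]
Theorem \ref{th-link} gives $R_2\ge1-m_2\ge\tau$, so $1\le b\le K_2$. The hypothesis on $R_2$ gives $K_1\le2^b$.

A \emph{block} is a set of $b$ users attached to one mirror site. Let $\beta$ be the largest number of disjoint blocks whose union is a clique. There are at most $K_1(\ee K_2/b)^b$ blocks. By Lemma \ref{le-clique},
\[
\Pr[\beta\ge j]\le K_1^j\Big(\frac{\ee K_2}b\Big)^{bj}\Big(\frac{\ee F}{bj}\Big)^{bj}\le\Big(\frac{2\ee^2K_2F}{b^2j}\Big)^{bj}.
\]
This is at most $2^{-bj}$ when $j\ge30K_2F/b^2$. Since $\sum_{j\ge1}2^{-bj}\le1/b\le K_2F/b^2$, we obtain
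\begin{equation}\label{eq-beta}
\mathbb{E}[\beta]\le31K_2F/b^2.
\end{equation}

Now fix a vector of distinct demands. A mirror site receives at most $R_1F$ signals, so it can recover at most $R_1F$ packets outside its cache. Hence at most $K_1R_1F\le\tau KF/4$ missing pairs fall under case (a) of Definition \ref{def-forward}.

Every other missing pair is delivered by a mirror signal of the kind in case (b). For each such mirror signal, fix one server signal from which it is computed, and assign the pair to that server signal. This server signal serves the pair. Group the assigned pairs into \emph{cells} according to their mirror site and their server signal.

Each mirror site has at most $R_2F$ nonempty cells. So the cells with fewer than $b$ pairs contain at most $K_1R_2F(b-1)\le\tau KF/4$ pairs in total.

A cell with $a\ge b$ pairs involves $a$ distinct users of one mirror site. It therefore contains $\lfloor a/b\rfloor\ge a/(2b)$ disjoint blocks. The users assigned to one server signal form a clique, so the cells of size at least $b$ belonging to this signal contain at most $2b\beta$ pairs. Altogether,
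\[
T\le\tau KF/2+2b\beta R_1F.
\]
Taking expectations, and using \eqref{eq-beta} and $b\ge\tau K_2/(4R_2)$, we get
\[
\frac{\tau KF}2\le\frac{62R_1K_2F^2}b\le\frac{248R_1R_2F^2}\tau .
\]
Thus $R_1R_2\ge\tau^2K/(496F)$, which proves the theorem.

\section{Proof of Lemma \ref{le-seed}}\label{app-seed}
Fix $s\in[h]$. For $i\in[D]$, let $\phi_i(x)=(u_{i,t}(x))_{t\in[s]}$ for a node $x$, and let $\phi_i(p)=(v_{i,t}(p))_{t\in[s]}$ for a packet $p$. These random variables are independent, and each takes any given value with probability at most $Q^{-s}$. We first prove a standard expansion property. With probability $1-o(1)$, the following holds for all $s\in[h]$.
\begin{itemize}
\item[(E)] Let $B$ be a set of nodes, or a set of packets, with $|B|\le cQ^s$. Then there are sets $H_B(a)\subseteq[D]$, $a\in B$, of size $(1-\eta)D$, such that $\phi_i(a)\ne\phi_i(a')$ whenever $a\ne a'$ and $i\in H_B(a)\cap H_B(a')$.
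\end{itemize}

For a fixed $B$ of size $b\le cQ^s$, reveal the $bD$ pairs $(i,\phi_i(a))$ one at a time. Conditionally on the past, each repeats an earlier pair with probability at most $bQ^{-s}\le c$. So the probability of at least $\eta bD$ repetitions is at most $2^{bD}c^{\eta bD}=2^{-bD}$. Summing over $s$ and all nonempty $B$ gives a total probability of at most
\[
2h\sum_{b\ge1}\big(\exp(K^\delta)\,2^{-D}\big)^b=o(1),
\]
because $D\ge2K^\delta$. Outside this event, every set $B$ as in (E), and every subset of it, produces at least $(1-\eta)D$ distinct pairs per element. Apply Hall's theorem with $(1-\eta)D$ copies of each element of $B$. It assigns to each $a\in B$ that many of its own pairs $(i,\phi_i(a))$, with no pair assigned twice. Their first coordinates form $H_B(a)$, which proves (E).

Now let $s$, $w$ and $\E$ be as in the lemma. We apply (E) three times.

First, order the nodes occurring in $\E$ by nonincreasing number of occurrences. Cut the list into consecutive groups of $w$ nodes, of which only the last may be smaller. Applying (E) to each group gives a set $H_1(x)$ for each node $x$.

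Second, for each packet $p$, apply (E) to the at most $w$ nodes $x$ with $(x,p)\in\E$. This gives sets $H_2(x,p)$. For $r=(x,p)$ put $H(r)=H_1(x)\cap H_2(x,p)$, so that $|H(r)|\ge(1-2\eta)D$.

For $i\in[D]$ and a value $\alpha$, define
\[
\E_{i,\alpha}=\{r=(x,p)\in\E:\ i\in H(r),\ \phi_i(x)=\alpha\}.
\]
By the choice of $H_2$, the elements of $\E_{i,\alpha}$ have distinct packets. By the choice of $H_1$, they involve at most one node from each group. A node of the first group occurs at most $w$ times in $\E$. A node of any later group occurs at most as often as the average node of the preceding group. Therefore
\[
|\E_{i,\alpha}|\le w+|\E|/w\le2w\le cQ^s.
\]

Third, apply (E) to the packets of each $\E_{i,\alpha}$. This gives a set $H_3(r,i)$ of size $(1-\eta)D$ for every $r\in\E$ and $i\in H(r)$. Let
\[
G(r)=\{(i,j):\ i\in H(r),\ j\in H_3(r,i)\}.
\]
Then $|G(r)|\ge(1-2\eta)(1-\eta)D^2\ge(1-3\eta)D^2$.

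Finally, let $r=(x,p)$ and $r'=(x',p')$ be distinct, and let $(i,j)\in G(r)\cap G(r')$. If $\phi_i(x)\ne\phi_i(x')$, their $s$-prefixes differ. Otherwise $r$ and $r'$ lie in the same set $\E_{i,\alpha}$. Then $p\ne p'$, and the choice of $H_3$ gives $\phi_j(p)\ne\phi_j(p')$. The $s$-prefixes differ in this case too, and the lemma is proved.

\end{document}
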